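\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\set}[1]{\{#1\}}

\title{Submodular Sparsification with a Nearly Linear Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsifier of $F=\sum_{i=1}^N f^i$ is a reweighted sum of a few $f^i$ that approximates $F$ on every subset of an $n$-element ground set. For monotone submodular $f^i$, the known constructions use at least $Nn$ oracle queries, and those of nearly linear size use a further $\mathrm{poly}(n)$. We construct a sparsifier of size $O(\eps^{-2}n\log n)$ with $\tO(N+n)$ queries whenever the values $F(e)$ lie in a polynomial range. For every larger range we give upper and lower bounds that match up to logarithmic factors.

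Our main tool is a mini-batch algorithm that approximates \emph{every coordinate} of the minimum-norm base of $F$ within a factor $1\pm\delta$. For a single monotone submodular function it makes $\tO(n/\delta^2)$ queries, with no assumption on the values. It also yields faster sparsifiers for non-monotone sums. There we show that $\widetilde\Theta(Nn)$ queries are necessary and sufficient when $N$ is large and the values are polynomially bounded.
\end{abstract}

\section{Introduction}
Many objectives in machine learning and economics have \emph{diminishing returns}. A library, for instance, gains less from a new journal when it already carries several on the same subject. Formally, a function $F:2^E\to\mathbb{R}_{\ge0}$ is submodular if $F(S+e)-F(S)\ge F(T+e)-F(T)$ whenever $S\subseteq T$ and $e\notin T$. It is monotone if these differences are non-negative. We let $n=|E|\ge2$, and write $F(e)$ for $F(\set e)$ and $y(S)$ for $\sum_{e\in S}y_e$.

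\paragraph{Decomposable functions and sparsifiers}
We are given $F=\sum_{i=1}^N f^i$, and one \emph{query} returns $f^i(S)$ for an index $i$ and a set $S$ of our choice. Unless stated otherwise, every \emph{component} $f^i$ is monotone and submodular with $f^i(\emptyset)=0$. For $\eps\in(0,1)$, an \emph{$\eps$-sparsifier} is a function $\hat F=\sum_i w_if^i$ with $w\ge0$ such that $|\hat F(S)-F(S)|\le\eps F(S)$ for all $S\subseteq E$. Its \emph{size} is the number of non-zero weights. It can replace $F$ in any later approximate maximization or minimization, under any constraint.

\paragraph{Example (Choosing a panel)}
A library has $N$ readers and can subscribe to $n$ journals. It wants a small weighted panel of readers that values every bundle of journals almost exactly as the whole readership does. Existing methods choose the panel after asking every reader $n$ or more questions. We will ask every reader about a few nested bundles, and put $\tO(n)$ follow-up questions in total to randomly chosen readers.

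\paragraph{The preprocessing bottleneck}
Sparsifiers for this setting were introduced by Rafiey and Yoshida \cite{RY}. They are built by importance sampling, and the expensive step is computing the probabilities. Kenneth and Krauthgamer \cite{KK} use $O(Nn)$ queries and get size $O(n^2/\eps^2)$. Size $\tO(n/\eps^2)$ follows from \cite{JLLS,KPS}, with $\tO(Nn+\mathrm{poly}(n))$ queries for polynomially bounded integer values.

Schwartzman \cite{Sch} speeds up greedy maximization by drawing a fresh mini-batch at every step. His weighted sampling still needs the $O(Nn)$ preprocessing, and he avoids it only under smoothness assumptions on the input. Bao et al.\ \cite{Bao} recently obtained nearly optimal size for non-monotone sums. They ask whether sparsifiers can be computed with a nearly linear number of queries, either in general or for families such as welfare functions.

We determine the worst-case query complexity of monotone sparsification up to logarithmic factors. Our approach is to use mini-batches to compute the sampling probabilities themselves.

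\paragraph{The minimum-norm base}
For an ordering $\pi$ of $E$, let $P^\pi_e$ be the prefix that ends with $e$. The \emph{greedy vector} of $\pi$ is $b^\pi_e=F(P^\pi_e)-F(P^\pi_e-e)$. The convex hull of the greedy vectors is the \emph{base polytope}. We denote its point of least Euclidean norm by $y^*$. This is Fujishige's lexicographically optimal base \cite{Fuj}, the most even way to divide $F(E)$ among the elements without giving any set more than its value.

Good sampling probabilities can be read off from $y^*$ \cite{Bao}. For this we need each coordinate up to a constant factor, including those far below the average. An additive or Euclidean approximation does not suffice. Moreover, a single greedy vector already costs $Nn$ queries, so we cannot afford to compute even one.

\paragraph{Intuition}
Give each element a \emph{load} $y_e>0$. Sort the elements by non-decreasing load, breaking ties by a fixed rule, and let $b(y)$ be the greedy vector of this \emph{load order}. Lightly loaded elements come first and receive large marginals. If every load grows at speed $b_e(y)$, we therefore expect the loads to even out. We replace this smooth growth by rare jumps that have the same mean:
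\begin{equation}\label{eq:process}
y_e\ \text{ jumps to }\ (1+\eta)y_e\quad\text{at rate}\quad \frac{b_e(y)}{\eta\,y_e}.
\end{equation}
Each element jumps only a polylogarithmic number of times, and a jump can be sampled by binary search in one component. The main point of the analysis is that the noise does not accumulate on any element. This follows from a comparison between $b(y)$ and $y^*$ (Lemma~\ref{lem:compare}), which controls high moments of both $y_e/y^*_e$ and $y^*_e/y_e$.

\subsection{The balancing algorithm}
Let $R$ be the ratio between the largest and smallest non-zero values $F(e)$, and define
\[
\Lambda=Nn,\qquad J=\min\set{n,\ 1+\lfloor\log_\Lambda R\rfloor}.
\]
Thus $J=O(1)$ when $R\le\mathrm{poly}(Nn)$. Nothing is assumed about the individual values $f^i(e)$, and the algorithm does not know $R$. The notation $\tO$ hides powers of $\log(\Lambda/\eps\delta)$ but no dependence on $R$. By w.h.p.\ we mean with probability at least $1-n^{-c}$, for any fixed $c\ge1$.

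\paragraph{Theoretical results}
Table~\ref{table} compares our bounds with earlier ones. A \emph{minimization query} returns $\min\set{f^i(T):A\subseteq T\subseteq E\setminus B}$ for an index $i$ and disjoint sets $A,B$. It includes an ordinary query as a special case, and it can be answered in polynomial time \cite{Schrijver}. We write $T_{\min}$ for the time of one submodular minimization.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Components & Reference & Size & Construction\\
\hline
Monotone & \cite{KK} & $O(n^2/\eps^2)$ & $O(Nn)$ queries\\
 & \cite{JLLS,KPS} & $\tO(n/\eps^2)$ & $\tO(Nn+\mathrm{poly}(n))$ queries\\
 & \textbf{Theorem~\ref{thm:main}} & $O(n\log n/\eps^2)$ & $\tO(N+n)$ queries\\
 & \textbf{Theorem~\ref{thm:lower}} & at most $N/2$ & $\Omega(N)$ queries\\
\hline
Non-negative & \cite{KK} & $O(n^3/\eps^2)$ & $O(Nn^2)$ minimization queries\\
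 & \cite{Bao} & $O(n^2\log n/\eps^2)$ & time $O(Nn^4T_{\min}^2)$\\
 & \textbf{Theorem~\ref{thm:general}} & $O(n^2\log n/\eps^2)$ & $\tO(Nn)$ minimization queries, or\\
 & & & $\tO(Nn+\mathrm{poly}(n/\eps))$ queries\\
 & \textbf{Theorem~\ref{thm:lower}} & at most $N/2$ & $\Omega(Nn)$ queries of either kind\\
\hline
\end{tabular}
\caption{Sparsifying sums of submodular functions with polynomially bounded integer values.}
\label{table}
\end{table}

\paragraph{Mini-batch sampling}
For $x\in\mathbb{R}^E_{\ge0}$, the Lov\'asz extension of $f$ is
\[
L_f(x)=\int_0^\infty f(\set{e:x_e\ge\tau})\,d\tau .
\]
It is positively homogeneous, and it is non-decreasing in $x$ when $f$ is monotone. Evaluating it takes one query per distinct value in $x$. If $\pi$ sorts $x$ in non-increasing order, then $L_F(x)=\sum_eb^\pi_ex_e$. We draw mini-batches from the region
\[
D(x)=\big\{(i,\tau,\xi):\ i\in[N],\ \tau>0,\ 0<\xi\le f^i(\set{e:x_e\ge\tau})\big\},
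\]
which consists of $N$ staircases of total area $L_F(x)$.

Algorithm~\ref{alg:balance} uses these mini-batches to simulate (\ref{eq:process}) exactly. Its parameter $\beta$ trades the number of passes over the components against the batch size.

\begin{algorithm}[h]
\DontPrintSemicolon
Discard the elements with $F(e)=0$, and find $m_e$ with $m_e\le F(e)\le\Lambda^2m_e$ for the rest (Lemma~\ref{lem:crude})\;
$q\gets(c+2)\delta^{-1}\ln n$,\quad $\eta\gets\delta/q$,\quad $t\gets\delta/\Lambda^3$,\quad $y_e\gets\delta m_e/n$ for all $e$\;
\While{$t<1$}{
 $t'\gets\min\set{1,\beta t}$\;
 Let $\bar x_e$ be $1/y_e$ rounded up to an integer power of $\beta$\;
 Query every $f^i$ on the level sets of $\bar x$, which determines $D(\bar x)$\label{line:pass}\;
 Draw $M\sim\mathrm{Poisson}\big((t'-t)L_F(\bar x)/\eta\big)$ independent uniform points of $D(\bar x)$\;
 \ForEach{point $(i,\tau,\xi)$}{
  Binary search the current load order $\pi$ for the first $e$ with $f^i(P^\pi_e)\ge\xi$\;
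  \lIf{$e$ exists and $\tau\le1/y_e$}{$y_e\gets(1+\eta)y_e$}
 }
 $t\gets t'$\;
}
return $y$
\caption{Balance$(\delta,\beta)$}\label{alg:balance}
\end{algorithm}

Section~\ref{sec:analysis} proves the following guarantee.

\begin{theorem}\label{thm:base}
Let $0<\delta\le1/10$, $\beta\ge2$ and $K=\lceil\log_\beta(\Lambda/\delta)\rceil$. W.h.p.\ Algorithm~\ref{alg:balance} returns $y$ with $e^{-3\delta}y^*\le y\le e^{3\delta}y^*$ in every coordinate, where discarded elements get the value $0$. The expected number of queries is
\[
O\big(K^2NJ+K\beta^2\delta^{-2}n\log^2n\big),
\]
which is $\tO(NJ+n/\delta^2)$ for $\beta=2$.
\end{theorem}

Since $J\le n$, the case $N=1$ gives $\tO(n/\delta^2)$ queries for \emph{every} monotone submodular function with $F(\emptyset)=0$. The dependence on $n$ is nearly optimal. Indeed, for $F(S)=|S\cap T|$ the output identifies $T$, and a query reveals only $O(\log n)$ bits.

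Sampling according to the output of Algorithm~\ref{alg:balance} gives our main result (Section~\ref{sec:sparsifier}).

\begin{theorem}\label{thm:main}
Given a sum of $N$ monotone submodular functions, we can construct w.h.p.\ an $\eps$-sparsifier of size $O(\eps^{-2}n\log n)$. The expected number of queries is
\begin{enumerate}
\item $O(NJ\log^2\Lambda+n\log^3\Lambda)$, independently of $\eps$;
\item $O(NJ)$, if $N\ge(n/\eps^2)^{1+\gamma}$ for a constant $\gamma\in(0,1]$.
\end{enumerate}
\end{theorem}

Every queried set is an interval of a list that the algorithm maintains. With a balanced search tree, the work outside the oracle is within a logarithmic factor of these bounds.

In Section~\ref{sec:general} we apply the same algorithm to non-monotone components.

\begin{theorem}\label{thm:general}
Let the $f^i$ be arbitrary submodular functions with values in $\set0\cup[1,W]$, where $W$ is given. We can construct w.h.p.\ an $\eps$-sparsifier of size $O(\eps^{-2}n^2\log n)$ using, in expectation, either
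\begin{enumerate}
\item $Nn\cdot\mathrm{polylog}(\Lambda W)$ minimization queries, or
\item $O(Nn\log(2NW))+\mathrm{poly}(n,1/\eps,\log(2NW))$ ordinary queries.
\end{enumerate}
\end{theorem}

Finally, Section~\ref{sec:lower} shows that both the factor $J$ and the extra factor $n$ for non-monotone functions are needed.

\begin{theorem}\label{thm:lower}
Let $N,n\ge2$. Consider an algorithm that returns a $\frac13$-sparsifier of size at most $N/2$ with probability at least $3/4$.
\begin{enumerate}
\item If it does so for all monotone instances of range at most $R$, then on some such instance it makes $\Omega(NJ)$ queries in expectation.
\item If it does so for all submodular components with values in $\set{0,1,\dots,n^2}$, then on some such instance it makes $\Omega(Nn)$ queries in expectation, even when minimization queries are allowed.
\end{enumerate}
\end{theorem}

\subsection{Related work}
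\paragraph{Sparsifiers}
The closest work is that of Bao et al.\ \cite{Bao}. Three ideas in Sections~\ref{sec:sparsifier} and~\ref{sec:general} are theirs: sampling according to a minimum-ratio decomposition, chaining over non-negative increments, and reducing a general sum to $2n$ monotone ones. We prove the versions that we need. Our contribution to those sections is the fast computation of the probabilities. Quanrud \cite{Qua} sparsifies explicitly given set systems and hypergraphs in nearly linear time, and matroid quotients with nearly linearly many rank queries. The scale-by-scale refinement in Theorem~\ref{thm:general}(2) combines the homotopy idea of \cite{JLLS} with pairwise minimum cuts in the spirit of \cite{KK}.

\paragraph{Load balancing}
Adding greedy vectors to a load vector is the idea behind Greedy++ \cite{Boob} and its supermodular version \cite{CQT}. Harb, Quanrud and Chekuri \cite{HQC} analyze such methods as Frank--Wolfe algorithms and prove Euclidean convergence to $y^*$. Each of their iterations computes a whole greedy vector. Random multiplicative jumps go back to Morris's counter \cite{Morris}, and were used for packing and covering programs in \cite{KY}. Lemma~\ref{lem:compare} is a discrete relative of the inequality that defines completely accretive operators \cite{BC}.

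\paragraph{Submodular minimization}
Sampling a coordinate of a greedy vector by binary search appears in \cite{CLSW,ALS}. Axelrod, Liu and Sidford \cite{ALS} use it to minimize a $[-1,1]$-valued submodular function to additive error $\delta$ with $\tO(n/\delta^2)$ queries. For monotone functions, Theorem~\ref{thm:base} obtains relative error in all coordinates of $y^*$ at the same cost.

\section{Analysis of the balancing algorithm}\label{sec:analysis}
We begin with standard properties of $y^*$ and with the initialization. Both lemmas are proved in the appendix.

\begin{lemma}\label{lem:base}
The vector $y^*$ is a convex combination of greedy vectors $b^\sigma$ whose orderings $\sigma$ sort $y^*$ in non-decreasing order. Moreover:
\begin{enumerate}
\item $y^*\ge0$ and $y^*(S)\le F(S)$ for all $S$, with equality for every set $\set{e:y^*_e\le\theta}$.
\item $F(e)/n\le y^*_e\le F(e)$ for all $e$.
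\item If $F(e)>0$ for all $e$, then $L_F(1/y^*)=|E|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:crude}
With $O(NJ+n\log n)$ queries we can deterministically identify the elements with $F(e)=0$, and find $m_e$ with $m_e\le F(e)\le\Lambda^2m_e$ for all other elements.
\end{lemma}

An element with $F(e)=0$ has zero marginal in every component. Removing it changes neither the component values nor the other coordinates of $y^*$. In this section we therefore assume $y^*>0$, and use $n$ only as an upper bound on $|E|$.

Let $r_e=y_e/y^*_e$ and $t_0=\delta/\Lambda^3$. By Lemma~\ref{lem:base}(2), the initial loads satisfy
\begin{equation}\label{eq:init}
t_0\le r_e\le\delta\qquad\text{for all }e.
\end{equation}

Next we check that the mini-batches implement the intended process.

\begin{lemma}\label{lem:simulate}
At the ends of the iterations of Algorithm~\ref{alg:balance}, the loads are distributed as the continuous-time Markov chain (\ref{eq:process}), started at time $t_0$ and observed at the successive times $t'$.
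\end{lemma}
\begin{proof}
Condition on the state at the start of an iteration. Draw $M$ independent uniform times in $[t,t']$, sort them, and assign them to the points in processing order. The points now form a Poisson process of intensity $1/\eta$ on $[t,t']\times D(\bar x)$.

Suppose that the current loads are $y$ and the current order is $\pi$. A point $(i,\tau,\xi)$ raises the load of $e$ exactly when
\[
0<\tau\le1/y_e\qquad\text{and}\qquad f^i(P^\pi_e-e)<\xi\le f^i(P^\pi_e).
\]
These $N$ rectangles have total area $b_e(y)/y_e$, so it remains to show that they lie inside $D(\bar x)$. Loads only increase, so every $e'\in P^\pi_e$ satisfies $\bar x_{e'}\ge1/y_{e'}\ge1/y_e\ge\tau$. Monotonicity then gives $\xi\le f^i(\set{e':\bar x_{e'}\ge\tau})$.
\end{proof}

The next lemma lets us replace $b(y)$ by $y^*$ when we bound the drift of a potential, even though the two vectors may be far apart.

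\begin{lemma}\label{lem:compare}
Let $\varphi:(0,\infty)^2\to\mathbb{R}$ be non-decreasing in its first argument and non-increasing in its second. For every positive vector $y$,
\[
\sum_e b_e(y)\,\varphi(y_e,y^*_e)\ \le\ \sum_e y^*_e\,\varphi(y_e,y^*_e).
\]
\end{lemma}
\begin{proof}
Write $\varphi_e=\varphi(y_e,y^*_e)$. Let $\pi$ be the load order, and let $\sigma$ be any ordering that sorts $y^*$ in non-decreasing order. Transform $\pi$ into $\sigma$ by bubble sort. Each step exchanges adjacent elements $e,e'$ such that $e$ precedes $e'$ in $\pi$ and $e'$ precedes $e$ in $\sigma$. Hence $y_{e'}\ge y_e$ and $y^*_{e'}\le y^*_e$, which implies $\varphi_{e'}\ge\varphi_e$.

Let $P$ be the set of elements in front of this pair. Moving $e'$ ahead of $e$ increases coordinate $e'$ of the greedy vector by
\[
F(P+e')+F(P+e)-F(P)-F(P+e+e')\ \ge\ 0.
\]
Coordinate $e$ decreases by the same amount, and the other coordinates do not change. So no step decreases the inner product with $(\varphi_e)$, and $\sum_eb^\pi_e\varphi_e\le\sum_eb^\sigma_e\varphi_e$. Averaging over the orderings $\sigma$ of Lemma~\ref{lem:base} completes the proof.
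\end{proof}

We apply this to two potentials,
\[
U=\frac1{|E|}\sum_er_e^{\,q}\qquad\text{and}\qquad V=\frac1{|E|}\sum_er_e^{-q}.
\]
Let $u(t)$ and $v(t)$ be their expectations at time $t$. Every element has the same weight in these sums, however small $y^*_e$ is. This is why $q$ need not depend on $R$.

\begin{lemma}\label{lem:moments}
For all $t\in[t_0,1]$ we have $u(t)^{1/q}\le\delta+(1+\delta)t$ and $v(t)^{1/q}\le(1+\delta)/t$.
\end{lemma}
\begin{proof}
The total jump rate is $L_F(1/y)/\eta$, which never exceeds its initial value. A jump changes $U$ and $V$ by at most a factor $(1+\eta)^q$. The number of jumps is thus dominated by a Poisson variable, all expectations below are finite, and Dynkin's formula applies.

Since $q\ge1$ and $q\eta=\delta\le1/10$, we have $1+\delta\le(1+\eta)^q\le1+\delta+\delta^2$. Consequently,
\[
\frac{(1+\eta)^q-1}{\eta}\le q(1+\delta)\qquad\text{and}\qquad\frac{1-(1+\eta)^{-q}}{\eta}\ge\frac q{1+\delta}.
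\]
Lemma~\ref{lem:compare} with $\varphi(a,a^*)=a^{q-1}/(a^*)^q$ gives
\[
u'=\frac{(1+\eta)^q-1}{\eta}\,\Ex\Big[\frac1{|E|}\sum_eb_e(y)\frac{y_e^{q-1}}{(y^*_e)^q}\Big]
\le q(1+\delta)\,\Ex\Big[\frac1{|E|}\sum_er_e^{\,q-1}\Big]
\le q(1+\delta)\,u^{1-1/q}.
\]
The last step is Jensen's inequality, taken over both the process and a uniformly random element. It follows that $(u^{1/q})'\le1+\delta$. By (\ref{eq:init}), $u(t_0)^{1/q}\le\delta$, which proves the first bound.

In the same way, $\varphi(a,a^*)=-(a^*)^q/a^{q+1}$ gives
\[
v'=-\frac{1-(1+\eta)^{-q}}{\eta}\,\Ex\Big[\frac1{|E|}\sum_eb_e(y)\frac{(y^*_e)^q}{y_e^{q+1}}\Big]
\le-\frac q{1+\delta}\,\Ex\Big[\frac1{|E|}\sum_er_e^{-q-1}\Big]
\le-\frac q{1+\delta}\,v^{1+1/q}.
\]
Thus $(v^{-1/q})'\ge1/(1+\delta)$. By (\ref{eq:init}), $v(t_0)^{-1/q}\ge t_0$, so $v(t)^{-1/q}\ge t/(1+\delta)$.
\end{proof}

These moment bounds control both the accuracy and the batch sizes.

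\begin{proof}[\textbf{Proof of Theorem~\ref{thm:base}}]
We have $\max_er_e^q\le nU$ and $\max_er_e^{-q}\le nV$. At time $1$, Lemma~\ref{lem:moments} and Markov's inequality show that each of the events
\[
\max_er_e>\exp(\delta)(1+2\delta),\qquad\max_e1/r_e>\exp(\delta)(1+\delta)
\]
has probability at most $n\exp(-\delta q)=n^{-c-1}$. Call the run \emph{good} if neither event occurs. A run is good with probability at least $1-n^{-c}$, and a good run has the claimed accuracy.

There are $\lceil\log_\beta(1/t_0)\rceil\le3K$ iterations. We bound the two costs of an iteration separately.

\paragraph{The mini-batch:}
Suppose that the iteration starts at time $t$. Then $\bar x\le\beta(\max_e1/r_e)/y^*$ in every coordinate, so Lemma~\ref{lem:base}(3) gives $L_F(\bar x)\le\beta n\max_e1/r_e$. By Jensen's inequality and Lemma~\ref{lem:moments},
\[
\Ex\big[\max_e1/r_e\big]\le(n\,v(t))^{1/q}\le2/t .
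\]
Since $t'-t\le\beta t$, we get $\Ex[M]\le2\beta^2n/\eta=O(\beta^2\delta^{-2}n\log n)$. Each point costs $O(\log n)$ queries.

\paragraph{The pass in Line~\ref{line:pass}:}
In a good run, all loads stay between $t_0\min_ey^*_e$ and $2\max_ey^*_e$. The ratio of these numbers is at most $2nR/t_0$. Hence the number of distinct values in $\bar x$ is at most $\min\set{n,O(K+\log_\beta R)}$. This is $O(KJ)$, because $\log_\beta R\le K\log_\Lambda R$. In any other run there are at most $n$ distinct values, and such runs have probability at most $1/n$. The expected cost of a pass is therefore $O(KNJ)$.

Summing over the iterations and adding the cost of Lemma~\ref{lem:crude} proves the theorem.
\end{proof}

\section{Constructing the sparsifier}\label{sec:sparsifier}
We use the standard procedure $\mathrm{Sample}(\alpha,p)$. Independently for each $i$, it sets $w_i=1/\alpha_i$ with probability $\alpha_i=\min\set{1,\alpha p_i}$, and $w_i=0$ otherwise. We first compute the scores $p_i$.

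\begin{lemma}\label{lem:scores}
With $O(NJ\log^2\Lambda+n\log^3\Lambda)$ expected queries we can compute $p\ge0$ such that w.h.p.\ $\sum_ip_i\le8n$ and
\begin{equation}\label{eq:scores}
f^i(T)\le\theta p_i\qquad\text{for all $i$, all $\theta>0$ and all }T\subseteq\set{e:y^*_e\le\theta}.
\end{equation}
\end{lemma}
\begin{proof}
Run Balance$(1/10,2)$, ignoring the discarded elements from now on. Let $x_e$ be $2/y_e$ rounded up to a power of two, and set $p_i=L_{f^i}(x)$. In a good run, $1/y^*\le x\le8/y^*$. So $\sum_ip_i=L_F(x)\le8n$. For $T$ as in (\ref{eq:scores}) we have $x\ge\mathbf 1_T/\theta$, and thus $p_i\ge f^i(T)/\theta$.

In a good run $x$ has $O(J\log\Lambda)$ distinct values, so the scores cost $O(NJ\log\Lambda)$ queries. In other runs they cost at most $Nn$, which adds $O(N)$ to the expectation.
\end{proof}

Since $y^*_e\le F(e)$, these scores satisfy $p_i\ge f^i(e)/F(e)$ whenever $F(e)>0$. The analysis of weighted mini-batch greedy in \cite{Sch} uses only this inequality and $\sum_ip_i=O(n)$. Lemma~\ref{lem:scores} therefore also replaces the $O(Nn)$ preprocessing of that algorithm.

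The following lemma is a form of the positive chaining argument of \cite{Bao}, and is proved in the appendix. Here and below, $\sum_\theta$ ranges over the integer powers of two and has finitely many non-zero terms.

\begin{lemma}\label{lem:chain}
Let the $f^i$ be non-negative set functions and let $p\ge0$. For $d\ge1$, let $\mathcal D_d\subseteq\mathbb{R}^N_{\ge0}$ be a set of at most $n^{3d}$ vectors. Suppose that for every $S\subseteq E$ there are a vector $h\in\mathbb{R}^E_{\ge0}$ and a decomposition $f^i(S)=\sum_\theta\Delta^\theta_i$ such that:
\begin{enumerate}
\item $h(E)\le2F(S)$;
\item $0\le\Delta^\theta_i\le2\theta p_i$ for all $i$ and $\theta$;
\item every non-zero $\Delta^\theta$ belongs to $\mathcal D_{d_\theta}$, where $d_\theta=|\set{e:h_e>\theta}|\ge1$.
\end{enumerate}
Then $\mathrm{Sample}(\alpha,p)$ with $\alpha=32(c+5)\eps^{-2}\ln n$ returns an $\eps$-sparsifier with probability at least $1-n^{-c}$.
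\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $p$ from Lemma~\ref{lem:scores}. Let $\mathcal D_d$ consist of the vectors $(f^i(T)-f^i(T'))_i$ with $T'\subseteq T$ and $|T|=d$. There are at most $(2n)^d\le n^{3d}$ of them.

Given $S$, let $h$ equal $y^*$ on $S$ and $0$ elsewhere. Then $h(E)\le F(S)$ by Lemma~\ref{lem:base}(1). Put $S_\theta=\set{e:h_e>\theta}$ and $\Delta^\theta_i=f^i(S_\theta)-f^i(S_{2\theta})$. These increments sum to $f^i(S)$. By monotonicity, subadditivity and (\ref{eq:scores}),
\[
0\le\Delta^\theta_i\le f^i(S_\theta\setminus S_{2\theta})\le2\theta p_i .
\]
So Lemma~\ref{lem:chain} applies. The expected size is at most $8\alpha n$, and by a Chernoff bound the size is at most $16\alpha n$ w.h.p. This proves item~(1).

For item~(2), note that $n/\eps^2\le N^{1-\gamma/2}$ and $\Lambda\le N^2$. Run Balance$(1/10,\beta)$ with $\beta=\max\set{2,N^{\gamma/8}}$. Now $K=O(1)$, so Theorem~\ref{thm:base} bounds the cost by $O(NJ)$. Define $x$ and $p$ as before, but do not compute $p$ yet.

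Round $x$ up to powers of $\beta$ to get $\bar x$, and compute $\bar p_i=L_{f^i}(\bar x)$ for every $i$. Then $p_i\le\bar p_i\le\beta p_i$, and in a good run this takes $O(NJ)$ queries. To sample, draw independent uniform $\zeta_i\in[0,1)$ and keep $i$ if $\zeta_i<\alpha p_i$. We need $p_i$ only when $\zeta_i<\alpha\bar p_i$. In a good run this holds for at most $8\alpha\beta n$ indices in expectation, and each costs $O(J\log\Lambda)$ queries. The total is
\[
O\big(\beta\eps^{-2}nJ\log^2\Lambda\big)=O(NJ).
\]
The runs that are not good again add $O(N)$ to the expectation.
\end{proof}

\section{Non-monotone functions}\label{sec:general}
In this section the $f^i$ are submodular with values in $\set0\cup[1,W]$.

\paragraph{Normalization}
We may assume that $f^i(\emptyset)=f^i(E)=0$. To see this, add two elements $a,a'$, and extend each component $f$ by setting, for $X\subseteq E$,
\[
f'(X)=W|X|,\qquad f'(X+a)=f(X),\qquad f'(X+a')=Wn,\qquad f'(X+a+a')=W(n-|X|).
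\]
Each of the four expressions is submodular in $X$. The marginals of $f$ lie in $[-W,W]$, so adding $a$ or $a'$ never increases the marginal of an element of $E$. Also $f'(X+a)+f'(X+a')\ge f'(X)+f'(X+a+a')$. Hence $f'$ is submodular. It vanishes on the empty set and the full set, and its values lie in $\set0\cup[1,nW]$. A query of either kind to $f'$ needs at most one such query to $f$. Weights that sparsify the extended sum also sparsify $F$.

\paragraph{Monotone envelopes}
Following \cite{Bao}, for disjoint sets $A,B$ let
\[
f^i(A,B)=\min\set{f^i(T):A\subseteq T\subseteq E\setminus B}.
\]
Taking the union and the intersection of two minimizers shows that
\begin{equation}\label{eq:lattice}
f^i(A\cup A',B\cap B')+f^i(A\cap A',B\cup B')\le f^i(A,B)+f^i(A',B').
\end{equation}
Thus $f^i(A,B)$ is submodular in each argument. It is also monotone in each argument, and it vanishes when either argument is empty.

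For each $u\in E$ we obtain two monotone sums on $E-u$, namely $\sum_if^i(u,\cdot)$ and $\sum_if^i(\cdot,u)$. Let $y^u$ and $z^u$ be their minimum-norm bases. Write $\bar S=E\setminus S$.

\begin{lemma}\label{lem:influence}
For $\emptyset\ne S\ne E$, define $h_v=\max_{u\in S}y^u_v$ for $v\in\bar S$, and $h_u=\max_{v\in\bar S}z^v_u$ for $u\in S$. Then $h(E)\le2F(S)$.
\end{lemma}
\begin{proof}
Let $y'$ be the minimum-norm base of $G'=\sum_if^i(S,\cdot)$ on $\bar S$, so that $y'(\bar S)=F(S)$. Fix $u\in S$ and let $G=\sum_if^i(u,\cdot)$. We claim that $y^u\le y'$ on $\bar S$.

Suppose instead that $y^u_v>y'_v=\theta$ for some $v\in\bar S$. Let $P=\set{e\in E-u:y^u_e\le\theta}$ and $P'=\set{e\in\bar S:y'_e\le\theta}$. The set $Q=P'\setminus P$ contains $v$, and
\begin{align*}
\theta|Q|<y^u(Q)&\le G(P\cup P')-G(P)\le G(P')-G(P\cap P')\\
&\le G'(P')-G'(P\cap P')\le y'(Q)\le\theta|Q| .
\end{align*}
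The second and fifth inequalities use Lemma~\ref{lem:base}(1), and the third is submodularity. The fourth is (\ref{eq:lattice}) for the pairs $(\set u,P\cap P')$ and $(S,P')$. This contradiction proves the claim, so $h(\bar S)\le F(S)$. The same argument for the components $T\mapsto f^i(E\setminus T)$ gives $h(S)\le F(S)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}(1)}]
If $N\le n$, return $F$. Otherwise apply Lemma~\ref{lem:scores} to each of the $2n$ monotone sums. Each has range at most $NW$, and a query to one of its components is a minimization query. This gives the stated cost. Let $p_i$ be the sum of the $2n$ scores of $i$. Then $\sum_ip_i\le16n^2$ w.h.p., and it remains to verify the conditions of Lemma~\ref{lem:chain}.

The sets $\emptyset$ and $E$ are trivial. For any other $S$, take $h$ from Lemma~\ref{lem:influence}, and let
\[
A_\theta=\set{u\in S:h_u>\theta},\qquad B_\theta=\set{v\in\bar S:h_v>\theta}.
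\]
Since $f^i(S)=f^i(S,\bar S)$, monotonicity and subadditivity in each argument give
\begin{align*}
0\le f^i(S)-f^i(A_\theta,B_\theta)&\le f^i(A_\theta,\bar S\setminus B_\theta)+f^i(S\setminus A_\theta,\bar S)\\
&\le\sum_{u\in S}f^i(u,\bar S\setminus B_\theta)+\sum_{v\in\bar S}f^i(S\setminus A_\theta,v)\ \le\ \theta p_i .
\end{align*}
The last step applies (\ref{eq:scores}) to each term. This is allowed because $y^u\le\theta$ on $\bar S\setminus B_\theta$ and $z^v\le\theta$ on $S\setminus A_\theta$.

It follows that the increments $\Delta^\theta_i=f^i(A_\theta,B_\theta)-f^i(A_{2\theta},B_{2\theta})$ lie in $[0,2\theta p_i]$ and sum to $f^i(S)$. Let $\mathcal D_d$ consist of the vectors $(f^i(A,B)-f^i(A',B'))_i$ with $A,B$ disjoint, $A'\subseteq A$, $B'\subseteq B$ and $|A|+|B|=d$. There are at most $(4n)^d\le n^{3d}$ of them. So Lemma~\ref{lem:chain} applies, and the size is $O(\eps^{-2}n^2\log n)$ w.h.p.
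\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}(2)}]
We first reduce the number of components to a polynomial. We maintain scores $p_i$ and a power of two $\tau$ such that
\begin{equation}\label{eq:invariant}
f^i(S)\le p_i\max\set{F(S),\tau}\qquad\text{for all $i$ and $S$.}
\end{equation}
Initially $p_i=1/N$ and $NW\le\tau<2NW$. While $\tau>1$ we do the following.

Draw $\hat F$ from $\mathrm{Sample}(\alpha,p)$ with $\alpha=\Theta(n\log(2NW))$. By (\ref{eq:invariant}), every random summand of $\hat F(S)$ is at most $\max\set{F(S),\tau}/\alpha$. A Chernoff bound and a union bound show that
\[
|\hat F(S)-F(S)|\le\tfrac14\max\set{F(S),\tau}\qquad\text{for all }S,
\]
except with probability $2^{n+1}\exp(-\alpha/48)$. For $u\ne v$, compute a minimizer $T_{uv}$ of $\hat F$ among the sets that contain $u$ and omit $v$. Let $T_u$ be the intersection of those $T_{uv}$ with $\hat F(T_{uv})\le2\tau$, or $E$ if there are none. Each of these sets has $F(T_{uv})\le3\tau$. Non-negativity and submodularity therefore give $F(T_u)\le3n\tau$.

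If $F(S)\le\tau$, then $\hat F(T_{uv})\le\hat F(S)\le2\tau$ for all $u\in S$ and $v\notin S$. So $S=\bigcup_{u\in S}T_u$, and hence $f^i(S)\le\sum_{u\in E}f^i(T_u)$. Thus (\ref{eq:invariant}) remains true if we add $\frac2\tau\sum_{u\in E}f^i(T_u)$ to each $p_i$ and then halve $\tau$. This update costs $Nn$ queries and adds at most $6n^2$ to $\sum_ip_i$.

After $O(\log(2NW))$ rounds we reach $\tau=1$. Non-zero values of $F$ are at least $1$, so now $f^i(S)\le p_iF(S)$ for all $S$. A last sample with $\alpha=\Theta(n/\eps^2)$ is then an $\eps/3$-sparsifier w.h.p., by the same Chernoff bound. W.h.p.\ every sample has size $\mathrm{poly}(n,1/\eps,\log(2NW))$, and we abort otherwise. All minimizations therefore have polynomial cost \cite{Schrijver}.

The non-zero weights of the last sample lie in $[1,N]$, because $p_i\ge1/N$. We apply item~(1) to its weighted components, with accuracy $\eps/3$ and value bound $NW$. Each minimization query is answered with $\mathrm{poly}(n)$ ordinary queries.
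\end{proof}

\section{Lower bounds}\label{sec:lower}
Both lower bounds hide one small change in a sum of identical components.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We will define functions $f,g_1,\dots,g_\ell$. In the \emph{plain instance} all $N$ components equal $f$. In instance $(i,j)$, component $i$ is replaced by $g_j$. We ensure two properties:
\begin{itemize}
\item[(a)] Any one query distinguishes $f$ from at most one $g_j$.
\item[(b)] If $w$ is a $\frac13$-sparsifier of the plain instance and $w_i=0$, then $w$ is not a $\frac13$-sparsifier of instance $(i,j)$.
\end{itemize}
Suppose that the algorithm makes $Q$ queries in expectation on the plain instance. Choose $(i,j)$ uniformly, and run the algorithm on both instances with the same random bits. By~(a), the two runs differ with probability at most $Q/(N\ell)$. With probability at least $3/8$, the plain run succeeds and has $w_i=0$. By~(b), the other run then fails unless the runs differ. Hence $3/8-Q/(N\ell)\le1/4$, which gives $Q\ge N\ell/8$.

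\paragraph{Monotone components:}
Let $\ell=\max\set{1,J-1}$, and partition $E$ into non-empty levels $1,\dots,\ell$. Give the elements of level $j$ weight $\Lambda^j$. Let $f(S)$ be the largest weight in $S$, with $f(\emptyset)=0$. Define $g_j$ in the same way after raising the weight of level $j$ to $\Lambda^{j+1}$. All these functions are monotone and submodular.

If $\ell=1$, every instance has range $1$. Otherwise the range is at most $(n+1)\Lambda^{\ell-1}\le\Lambda^{J-1}\le R$. We have $g_j(S)\ne f(S)$ only if $j$ is the highest level that meets $S$, which proves~(a). For~(b), take $e$ in level $j$. Since $w$ sparsifies the plain instance, its entries sum to at most $\frac43N$. In instance $(i,j)$ we then have
\[
\hat F(e)\le\tfrac43N\Lambda^j<\tfrac23(N-1+\Lambda)\Lambda^j=\tfrac23F(e),
\]
using $\Lambda\ge2N$ and $N\ge2$.

\paragraph{Non-monotone components:}
Let $E=[n]$ and $\ell=n-1$. Let $f(S)$ count the pairs $u>v$ with $u\in S$ and $v\notin S$. For distinct $u,v\notin S$,
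\[
f(S+u)+f(S+v)-f(S)-f(S+u+v)=1 .
\]
So $f$ stays submodular when one of its values is raised by $1$. It vanishes on each prefix $[j]$. Let $g_j$ agree with $f$ everywhere, except that $g_j([j])=1$.

A minimization query distinguishes $g_j$ from $f$ only if $[j]$ is the unique minimizer of $f$ in the queried range. This proves~(a). In instance $(i,j)$, component $i$ is the only one that is non-zero on $[j]$. This proves~(b).
\end{proof}

\paragraph{Discussion}
For monotone sums, the query complexity of sparsification is $\Theta(NJ)$ once $N$ is polynomially larger than $n/\eps^2$. A constant number of queries per component therefore suffices for polynomial ranges, and the cost reaches $Nn$ only for exponential ones. For non-monotone sums our bounds match up to logarithmic factors for minimization queries. For ordinary queries they match only when $N$ exceeds a large polynomial in $n/\eps$. Removing the additive term in Theorem~\ref{thm:general}(2) remains open.

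\appendix
\section{Missing proofs}

\paragraph{Proof of Lemma~\ref{lem:base}}
We use Edmonds's greedy theorem \cite{Edm}: if $\sigma$ sorts a vector $a$ in non-decreasing order, then $b^\sigma$ minimizes $\langle a,\cdot\rangle$ over the base polytope.

The minimum-norm point $y^*$ minimizes $\langle y^*,\cdot\rangle$ over the polytope, so it is a convex combination of vertices that do the same. Each such vertex is the unique minimizer of $\langle a,\cdot\rangle$ for some $a$ arbitrarily close to $y^*$. It therefore equals $b^\sigma$ for an ordering $\sigma$ that sorts $a$. When $a$ is close enough, $\sigma$ also sorts $y^*$.

Every greedy vector is non-negative and satisfies $b^\sigma(S)\le F(S)$, with equality on prefixes of $\sigma$. The set $\set{e:y^*_e\le\theta}$ is a prefix of each ordering in the combination, which proves~(1). For~(2), let $P=\set{e':y^*_{e'}\le y^*_e}$. Then $y^*_e\le F(e)\le F(P)=y^*(P)\le ny^*_e$. For~(3), each ordering in the combination sorts $1/y^*$ in non-increasing order. So $L_F(1/y^*)=\sum_eb^\sigma_e/y^*_e$, and averaging over $\sigma$ gives $|E|$. \qed

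\paragraph{Proof of Lemma~\ref{lem:crude}}
Given a non-empty set $A$ and an index $i$, we can find $e\in A$ with $f^i(e)\ge f^i(A)/|A|$ using $O(\log n)$ queries. Split $A$ into two nearly equal parts. By subadditivity, one part has at least as much value per element as $A$, and we recurse on that part.

Start with $A=E$ and repeat the following round. Compute $\mu=\max_if^i(A)$. If $\mu=0$, stop; all remaining elements have $F(e)=0$. Otherwise go through the indices $i$ in order. While $f^i(A)\ge\mu/\Lambda$, find an element $e$ as above, set $m_e=\mu/(n\Lambda)$, and remove $e$ from $A$. Every removed element satisfies
\[
m_e\le f^i(e)\le F(e)\le N\mu=\Lambda^2m_e .
\]

Each round with $\mu>0$ removes an element and reduces $\mu$ by a factor of at least $\Lambda$. Every positive value of $\mu$ lies between $\frac1N\min\set{F(e):F(e)>0}$ and $n\max_eF(e)$. So there are at most $\min\set{n,2+\log_\Lambda R}=O(J)$ such rounds. A round costs $O(N)$ queries, plus $O(\log n)$ for each element that it removes. \qed

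\paragraph{Proof of Lemma~\ref{lem:chain}}
Fix $d$ and a non-zero vector $\Delta\in\mathcal D_d$. Let $\mu=\sum_i\Delta_i$, and let $\kappa(\Delta)$ be the least $\kappa$ with $\Delta\le\kappa p$. We ignore vectors for which no such $\kappa$ exists.

In $\sum_i(w_i-1)\Delta_i$, the terms with $\alpha_i=1$ or $\Delta_i=0$ vanish. The others are independent, have mean zero, and are bounded in absolute value by $a=\kappa(\Delta)/\alpha$. Their variances sum to at most $a\mu$. Put $s=(c+5)d\ln n$. By Bernstein's inequality, with probability at least $1-2\exp(-s)$,
\[
\Big|\sum_i(w_i-1)\Delta_i\Big|\le\sqrt{2a\mu s}+\frac23as\le\frac\eps2\mu+\frac{2as}\eps=\frac\eps2\mu+\frac\eps{16}\,d\,\kappa(\Delta).
\]
This holds for all $d$ and all $\Delta\in\mathcal D_d$ at once, except with probability $\sum_{d\ge1}2n^{3d}n^{-(c+5)d}\le n^{-c}$.

Now fix $S$ and add up the bounds for its increments. We have $\kappa(\Delta^\theta)\le2\theta$. The powers of two below $h_e$ sum to at most $2h_e$, so $\sum_\theta\theta d_\theta\le2h(E)\le4F(S)$. Therefore
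\[
|\hat F(S)-F(S)|\le\frac\eps2F(S)+\frac\eps8\sum_\theta\theta d_\theta\le\eps F(S).
\]
This holds for every $S$, which completes the proof. \qed

\end{document}
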